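# Efficiency Limits of Neural Critics in the Deep Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepGMM replaces the linear space of moment functions in optimally weighted GMM by a set of neural networks, and it deliberately does not take their span. One might hope that this critic learns the optimal instrument whenever it can represent it. We show that it does not, even with a scalar linear effect, exact optimization, and far more observations than weights. For spherical instruments in dimension $d$, a fully connected critic with $P$ weights and $P\log n=o(d^{\ell+1})$ is no more efficient than two-stage least squares with polynomials of degree $\ell$. For some first stages that the critic represents exactly, the error is of order $\sqrt{P/n}$, up to a factor $\sqrt{\log n}$. For binary instruments, inefficiency persists as $n\to\infty$ under a fixed distribution, even at widths exponential in $d$. In contrast, a network that represents the first stage gives an efficient estimator when it is fitted by regression.

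## 1 Introduction

The precision of an instrumental variable (IV) estimate depends on which function of the instrument is used. Suppose, for example, that a treatment $X$ responds to a high-dimensional instrument $Z$ through $|v\cdot Z|$, for an unknown direction $v$. Linear functions of $Z$ miss this dependence, while two ReLU units express it exactly. Examples like this are a main reason to bring neural networks into IV analysis.

Bennett, Kallus and Schnabel [7] do so through the generalized method of moments (GMM). They write the optimally weighted GMM criterion as a supremum over the span of the moment functions. Their estimator, DeepGMM, replaces that span by the networks of a given architecture, called critics. They stress that this set is not a subspace, which is what keeps its complexity bounded. They prove consistency and leave efficiency open.

We ask what it costs not to take the span. If one of the critics is the optimal instrument, does the estimator get to use it?

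In general it does not. Near the true parameter, the residuals are almost pure noise, and the critic spends its weights fitting that noise. In a subspace this does no first-order harm, because a multiple of the optimal instrument can be added to any critic. A network must give up units to do the same.

We make this precise by showing that the estimate is determined by short messages computed from the residuals alone. This leads to three lower bounds. The first says that critics of polynomial size do no better than polynomial instruments of bounded degree. The second says that the error in a single coefficient can grow with the number of weights in the critic, at the rate allowed by generic complexity bounds. The third shows inefficiency with the architecture and the distribution held fixed, which is the asymptotic regime of [7].

## 2 Setup and Notation

We observe $n$ independent copies of $(X,Y,Z)$, where
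$$Y=\theta_0X+\epsilon,\qquad X=\mu(Z)+\nu .$$
The pair $(\epsilon,\nu)$ is centered Gaussian and independent of $Z$, with unit variances and a fixed correlation $\rho\in(-1,1)$. The first stage $\mu$ is the optimal instrument. Writing $\|\mu\|^2=\mathbb E\mu(Z)^2$, the efficient asymptotic variance is $1/\|\mu\|^2$ [8].

We identify a function $f$ of $Z$ with the vector of its sample values $f_i=f(Z_i)$. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the unnormalized Euclidean inner product and norm. Given a critic class $\mathcal F$ and a pilot estimate $\tilde\theta$, DeepGMM is
$$\hat\theta(\tilde\theta)=\arg\min_{\theta\in\mathbb R}J(\theta),\qquad J(\theta)=\sup_{f\in\mathcal F}V(\theta,f),\tag{1}$$
$$V(\theta,f)=\langle f,Y-\theta X\rangle-\frac14\sum_{i=1}^n f_i^2\,(Y_i-\tilde\theta X_i)^2 .$$
Here $V$ is $n$ times the payoff in [7].

Limits are taken as $n\to\infty$. The dimension, the first stage and the critic may vary with $n$ unless we fix them. We write $\Phi$ for the standard normal distribution function and $\mathrm{TV}$ for total variation distance.

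### 2.1 Existing guarantees for IV estimation

**Two-stage methods.** Regressing $X$ on $Z$ and using the fit as an instrument is efficient under weak conditions. This goes back to Newey [18] and has been extended to neural networks and other learners [9, 16].

**Moment methods.** If $\mathcal F$ is a fixed finite-dimensional subspace, then (1) is optimally weighted GMM [7, Lemma 1]. With a consistent pilot, its asymptotic variance is the inverse squared norm of the projection of $\mu$ onto $\mathcal F$ [14].

Bennett and Kallus [6] prove efficiency for kernel critics, and for growing neural critics with a kernel-based regularizer. They suggest that simpler regularizers may suffice under suitable conditions on the networks. Normal limits for other adversarial sieve estimators appear in [15, 17]. For an unweighted penalty, Dikkala et al. [10] bound the error by a critical radius, which is of order $\sqrt{P/n}$ up to logarithms for bounded networks with $P$ weights and fixed depth.

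**What these results leave open.** The efficiency theorems for networks fix the distribution and let the critic grow. They do not say whether representing $\mu$ is enough, or how much more is needed. The rate bounds do not say whether the factor $\sqrt P$ is real when the parameter is a scalar. We know of no earlier lower bounds on either point.

## 3 Methodology

We first reduce DeepGMM to a testing problem with limited communication, and then derive the lower bounds.

### 3.1 Reformulating DeepGMM

We use three assumptions, which are discussed at the end of Section 3.2.

**Assumption 1** (Critic). $\mathcal F=\{f_0+b:f_0\in\mathcal F_0,\ b\in\mathbb R\}$. The class $\mathcal F_0$ contains $0$, is compact in the supremum norm, and is bounded by $B\ge1$. In that norm it has an $n^{-3}$-net with at most $e^H$ elements, where $H\ge\log n$.

**Assumption 2** (First stage). $\|\mu\|_\infty\le B$, $\ \tfrac12\le\|\mu\|^2\le2$, and $|\mathbb E\mu(Z)|\ge m>0$.

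**Assumption 3** (Large sample). $\eta:=B^5(H\log n)^{3/2}/\sqrt n=o(m^2)$.

Call a pilot *admissible* if $|\tilde\theta-\theta_0|\le r:=B^2\sqrt{H\log n/n}$. Our lower bounds control
$$p(h;\mu)=\mathbb P\big(\sqrt n\,|\hat\theta(\tilde\theta)-\theta_0|\le h\ \text{ for some admissible }\tilde\theta\big).$$
They therefore apply to any admissible pilot, even one chosen with knowledge of both the data and $\theta_0$.

**Lemma 1.** *Let Assumptions 1–3 hold and fix $\omega\in(0,1]$. Given $Z_1,\dots,Z_n$, there is a map $M:\mathbb R^n\to\mathcal F$ that takes at most $e^{5H}$ values, does not depend on $\mu$, and has the following property. If $h\ge0$, $h+\omega\le\sqrt H$ and $t=(h+\omega)/\sqrt n$, then*
$$p(h;\mu)\le\mathbb P\big(\langle M(\epsilon+t\mu),\mu\rangle>0\big)-\mathbb P\big(\langle M(\epsilon-t\mu),\mu\rangle>0\big)+o(1).\tag{2}$$
*The remainder is uniform over $h$ and over all $\mu$ satisfying Assumption 2.*

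The map $M$ is a discretized best response of the critic. We can read (2) as a protocol. One party sees $\epsilon\pm t\mu$, does not know $\mu$, and sends $O(H)$ bits. A second party knows $\mu$ and must recover the sign. DeepGMM can be accurate only if this protocol succeeds. The next lemma limits every such protocol.

**Lemma 2.** *Let $M$ be a measurable map from $\mathbb R^n$ to a set of $N$ elements. Let $Q_x$ be the law of $M(x+\xi)$, where $\xi\sim\mathcal N(0,I_n)$. Let $x$ be a bounded random vector and $x'$ an independent copy.*

*(i) If $|x|\le R$, $\Pi$ is a fixed orthogonal projection, and $x^\perp=x-\Pi x$, then*
$$\mathbb E\,\mathrm{TV}(Q_x,Q_{\Pi x})\le\Big(e^{R^2}\,\big\|\mathbb E\,x^\perp(x^\perp)^{\top}\big\|_{\rm op}\log N\Big)^{1/2}.$$

*(ii) In general,*
$$\mathbb E\,\mathrm{TV}(Q_x,Q_0)\le\Big(\mathbb E\big|e^{\langle x,x'\rangle}-1\big|\,\log N\Big)^{1/2}.$$

Lemma 2 is a variant of known bounds for inference under communication constraints [2, 4, 12, 19]. We prove the form we need.

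### 3.2 Inefficiency

Let $\mu_{\le\ell}$ be the $L^2$ projection of $\mu$ onto the polynomials of degree at most $\ell$. Two-stage least squares with these polynomials as instruments has classical asymptotic variance $1/\|\mu_{\le\ell}\|^2$.

**Theorem 1** (Polynomial barrier). *Let $Z$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\to\infty$. Let Assumptions 1–3 hold, and let $\mathcal F$ be invariant under orthogonal transformations of its input. Fix an integer $\ell\ge0$, and suppose that $H=o(d^{\ell+1})$ and $d^{2\ell}=o(n)$. Then, for every fixed $h>0$,*
$$p(h;\mu)\le2\Phi\big(h\|\mu_{\le\ell}\|\big)-1+o(1).$$

Thus DeepGMM is no more concentrated than a normal variable with variance $1/\|\mu_{\le\ell}\|^2$, whether or not $\mu\in\mathcal F$. No limiting distribution is assumed. The threshold $d^{\ell+1}$ is also the size at which a linear critic can contain all polynomials of the next degree.

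When the low-degree part of $\mu$ is small, the rate itself deteriorates.

**Theorem 2** (Rate). *Let $Z$ be as in Theorem 1 and fix an integer $a\ge3$. There are constants $c_a,C_a>0$ and, for each large $d$, a function $\varphi:\mathbb R\to\mathbb R$ with the following properties. The function $\varphi$ is a sum of at most $C_a$ ReLU units whose coefficients are bounded by $C_a$. Draw independent uniform unit vectors $v_1,\dots,v_k$ and set*
$$\mu_v(z)=d^{-a}+\frac1{\sqrt k}\sum_{j=1}^k\varphi(v_j\cdot z).$$
*Suppose that Assumptions 1 and 3 hold with $m=d^{-a}$, $B\ge C_a\sqrt k$ and $kd\le H\le d^a$. Then $\mu_v$ satisfies Assumption 2 with probability tending to one, and*
$$\mathbb E_v\,p\big(c_a\sqrt{kd};\mu_v\big)\to0 .$$

This first stage is a network with on the order of $kd$ weights. The theorem requires no symmetry of the critic. Our last bound holds with everything except $n$ fixed.

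**Theorem 3** (Fixed distribution). *Fix $1\le s\le d$ and $m\in(0,1]$. Let $Z$ be uniform on $\{-1,1\}^d$ and let $\mu(z)=m+z_1\cdots z_s$. Let $\mathcal F$ be the ReLU networks with one hidden layer of $K$ units and a free output bias. Bound each incoming weight vector in Euclidean norm, and each hidden bias in absolute value, by a fixed $A$. Then, for every $h>0$,*
$$\limsup_{n\to\infty}p(h;\mu)\le hm+C\sqrt{Kd^2e^{h^2}\Big/\tbinom ds},$$
*where $C$ is an absolute constant.*

Assumption 1 covers the usual architectures. Consider fully connected networks of fixed depth with $P$ weights, ReLU or leaky ReLU activations, and weight bound $A$ as in Theorem 3. Suppose that $P$ and $A$ are polynomial in $d$ and that $n\ge d$. The output and its Lipschitz constant in the weights are then polynomially bounded. So $B$ is polynomial in $d$, and a grid on the weights gives $H=O(P\log n)$. This class is invariant under orthogonal transformations.

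The nonzero mean in Assumption 2 makes the constant function a relevant instrument. Together with the output bias, this makes $J$ strongly convex. The mean may be polynomially small.

Assumption 3 holds for these networks once $n$ exceeds a fixed power of $d/m$. The lower bounds are therefore not caused by a shortage of data. They also hold when $\rho=0$, so they are distinct from the usual many-instrument bias.

### 3.3 Matching upper bounds

The following bounds are of a known type, in the spirit of [10] for parts (i) and (ii) and of [9, 16, 18] for part (iii). We prove them under our assumptions so that the comparison is exact.

**Proposition 1.** *Let Assumptions 1–3 hold, and suppose that $\lambda\mu\in\mathcal F$ for all $|\lambda|\le1$.*

*(i) With probability tending to one, $\hat\theta(\tilde\theta)$ is admissible for every $\tilde\theta$ with $|\tilde\theta-\theta_0|\le1$.*

*(ii) With probability tending to one, $|\hat\theta(\tilde\theta)-\theta_0|\le C\sqrt{H/n}$ for every admissible $\tilde\theta$, where $C$ depends only on $\rho$.*

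*(iii) Let $\hat\mu$ minimize $|X-f|$ over $f\in\mathcal F$, and let $\check\theta=\langle\hat\mu,Y\rangle/\langle\hat\mu,X\rangle$. Then $\sqrt n\,\|\mu\|(\check\theta-\theta_0)\Rightarrow\mathcal N(0,1)$.*

## 4 Practical Considerations

**The pilot.** By Proposition 1(i), one DeepGMM step from any start within distance one of $\theta_0$ gives an admissible pilot. When the critic represents $\mu$, our bounds therefore cover the two-step estimator and all further iterates. They also cover every fixed point $\tilde\theta=\hat\theta(\tilde\theta)$ in that range.

**Approximate solutions.** By the strong convexity in (3) below, any $\theta$ with $J(\theta)\le\min J+o(m^2)$ lies within $o(n^{-1/2})$ of $\hat\theta$. The conclusions are thus stable under small optimization errors.

**Bounded critics.** The consistency theorem of [7] assumes a bounded critic class. Restricting the output bias to $[-2B,2B]$ does not affect our lower bounds. By (4) below, with high probability it leaves $J$ unchanged within $\sqrt{H/n}$ of $\theta_0$.

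**Recovering efficiency.** Proposition 1(iii) uses the same architecture and the same sample as DeepGMM. The difference is that its network is fitted to the treatment, whereas the critic is fitted to the residuals.

## 5 Examples

We apply the theorems to ReLU critics with weight bound $A=d$. In each example the critic represents $\mu$ exactly, so $\check\theta$ is efficient. In the spherical examples, $n$ is any sufficiently large fixed power of $d$.

**Absolute value.** Let $\mu(z)=|v\cdot z|$ for a unit vector $v$. Then $\|\mu\|=1$ and $\|\mu_{\le1}\|^2\to2/\pi$. By Theorem 1, a critic of any fixed width and depth has relative efficiency at most $2/\pi$.

More generally, symmetry makes $\mu_{\le\ell}$ a polynomial in $v\cdot z$, and its norm converges to that of the corresponding Gaussian projection. The limit is below one for every $\ell$, because $|x|$ is not a polynomial. Hence no critic of fixed depth and polynomial size is efficient.

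**A narrow bump.** Let $\mu$ be proportional to $(\delta-|v\cdot z|)_+$ with $\|\mu\|=1$ and fixed $\delta\le1$. This takes three units. Each orthonormal polynomial in $v\cdot z$ of degree at most $\ell$ has inner product $O_\ell(\sqrt\delta)$ with $\mu$. The relative efficiency is therefore $O_\ell(\delta)$ whenever $P\log n=o(d^{\ell+1})$.

**Many directions.** Take one hidden layer of any width $K$ with $C_a\le K\le d^{a-2}$, so that $P\asymp Kd$. Apply Theorem 2 with $k=\lfloor K/C_a\rfloor$, together with Proposition 1. For most $v$, with probability tending to one and for all admissible pilots,
$$c\sqrt{P/n}\ \le\ |\hat\theta-\theta_0|\ \le\ C\sqrt{P\log n/n},$$
where $c,C$ do not depend on $d$ or $K$. Meanwhile $\check\theta-\theta_0=O_p(n^{-1/2})$.

**Parity.** In Theorem 3, take $d$ even, $s=d/2$, $m=1/d$ and $h=\sqrt{d/2}$. Linear interpolation in $z_1+\dots+z_s$ represents $\mu$ with $s$ units. We have $\binom d{d/2}\ge2^d/(d+1)$ and $1.2\sqrt e<2$. So the bound tends to zero as $d\to\infty$, uniformly over widths $d\le K\le1.2^d$. For large fixed $d$, the error thus exceeds $\sqrt{d/(2n)}$ with probability close to one for all large $n$.

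## 6 Conclusions

**Other related literature and future work.** The staircase in Theorem 1 resembles the one that Ghorbani et al. [13] prove for random-feature and neural tangent models. Their barrier is one of approximation with fixed features. Ours holds although all features are trained and the approximation error can be zero. Trained discriminators can separate fixed distributions much better than kernels can [11], but efficiency concerns alternatives at distance $n^{-1/2}$.

Several of our tools are borrowed. Averaging over a symmetry group is a standard route to lower bounds for learning [1]. Link functions without low-degree components are standard hard instances for gradient methods [5]. Dudeja and Hsu [12] use communication bounds to explain the need for overparametrization in tensor PCA, which is the closest antecedent of our argument.

Our results concern the estimator defined by (1), under Gaussian noise and symmetric instruments. They do not cover gradient play stopped well short of a solution, where the critic sees residuals at many values of $\theta$. Models with an unknown intercept would need a substitute for our strong convexity argument. A gap of $\sqrt{\log n}$ remains between our two rate bounds.

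**Conclusions.** Representing the optimal instrument makes a linear critic efficient, but it does not make a neural critic efficient. Leaving out the span can cost a factor of $\sqrt P$ in the error of a single coefficient.

## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

[2] J. Acharya, C. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

[3] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

[4] L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[5] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

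[6] A. Bennett and N. Kallus. The variational method of moments. *JRSS B*, 2023. arXiv:2012.09422.

[7] A. Bennett, N. Kallus and T. Schnabel. Deep generalized method of moments for instrumental variable analysis. *NeurIPS*, 2019. arXiv:1905.12495.

[8] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.

[9] J. Chen, D. Chen and G. Lewis. Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.

[10] N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020. arXiv:2006.07201.

[11] C. Domingo-Enrich and Y. Mroueh. Separation results between fixed-kernel and feature-learning probability metrics. arXiv:2106.05739.

[12] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

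[13] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[14] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.

[15] T. Kaji, E. Manresa and G. Pouliot. An adversarial approach to structural estimation. arXiv:2007.06169.

[16] R. Liu, Z. Shang and G. Cheng. On deep instrumental variables estimate. arXiv:2004.14954.

[17] J. Metzger. Adversarial estimators. Preprint, 2022.

[18] W. Newey. Efficient instrumental variables estimation of nonlinear models. *Econometrica*, 1990.

[19] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

## A Omitted Proofs

Replacing $Y$ by $Y-\theta_0X$, we may assume that $\theta_0=0$. Write $w_i=(\epsilon_i-\tilde\theta X_i)^2$. Constants $c,C>0$ may change from line to line. They depend only on $\rho$, and also on $a$ in the proof of Theorem 2. We take $n$ large throughout. Assumption 3 implies that $B^{10}H^3=o(n)$ and $nm^2\to\infty$.

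Let $\mathcal F'=\{f_0+b:f_0\in\mathcal F_0,\ |b|\le2B\}$. Combining the net of $\mathcal F_0$ with a grid for $b$ gives a $2n^{-3}$-net $\mathcal N\subset\mathcal F'$ with at most $e^{5H}$ elements. Define
$$V^\circ(y,f)=\langle f,y\rangle-\frac14\sum_if_i^2y_i^2 .$$

**Lemma 3.** *Under Assumptions 1–3, the following hold together with probability $1-o(1)$, uniformly in $\mu$.*

*(a) $\max_i(|\epsilon_i|+|\nu_i|)\le C\sqrt{\log n}$.*

*(b) $|\sum_iX_i|\ge nm/2$, $\ n/4\le|\mu|^2\le4n$, $\ |\epsilon|^2\le2n$, and $\sum_i\mu_i^2(\epsilon_i^2+\nu_i^2)\le Cn$.*

*(c) $|\langle g,\epsilon\rangle|+|\langle g,\nu\rangle|\le C\sqrt H(|g|+1)$ for all $g\in\mathcal F+\mathbb R\mu$.*

*(d) $\sum_if_i^2w_i\ge c|f|^2-CB^2H$ for all $f\in\mathcal F$ and $|\tilde\theta|\le1$.*

*(e) $V^\circ(\epsilon,f)\le12H$ for all $f\in\mathcal N$.*

*Proof.* Part (a) is a Gaussian union bound. Part (b) follows from Chebyshev's inequality, using $\operatorname{Var}X\le3$ and $\mathbb E\mu^4\le2B^2=o(n)$. For the other parts, condition on the $Z_i$.

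For (c), let $f_0$ belong to the net of $\mathcal F_0$. The span of $f_0$, $1$ and $\mu$ has dimension at most three. The projections of $\epsilon$ and $\nu$ onto it have norm at most $C\sqrt H$, except with probability $e^{-2H}$. Take a union bound over the net. Every $g$ is within Euclidean distance $n^{-5/2}$ of one of these spans, and (a) controls the remainder.

For (d), fix $f\in\mathcal N$ and $\tilde\theta\in n^{-3}\mathbb Z\cap[-1,1]$. The residual $\epsilon_i-\tilde\theta X_i$ is Gaussian with variance at least $1-\rho^2$. Hence the independent variables $T_i=f_i^2\min(w_i,1)\in[0,9B^2]$ satisfy $\mathbb ET_i\ge cf_i^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Markov's inequality gives
$$\mathbb P\Big(\sum_iT_i<\tfrac12\sum_i\mathbb ET_i-90B^2H\Big)\le e^{-10H}.$$
There are at most $e^{9H}$ such pairs $(f,\tilde\theta)$. On (a), moving any pair in $\mathcal F'\times[-1,1]$ to the nearest of them changes $\sum_iT_i$ by $o(1)$. This proves (d) on $\mathcal F'$.

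Taking $f=1$ now gives $\sum_iw_i\ge cn$. If $f=f_0+b\notin\mathcal F'$, then $|b|/2\le|f_i|\le3|b|/2$ for all $i$. Therefore $\sum_if_i^2w_i\ge|f|^2\sum_iw_i/(9n)\ge c|f|^2$.

For (e), condition also on the $|\epsilon_i|$. The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E\exp(V^\circ(\epsilon,f)/2)\le1$. Apply Markov's inequality and a union bound over $\mathcal N$. ∎

### Proof of Lemma 1

We work on the event of Lemma 3.

*Step 1: strong convexity.* Maximizing over the output bias gives
$$\sup_bV(\theta,f_0+b)=V(\theta,f_0)+\frac{\big(\sum_i(\epsilon_i-\theta X_i-\frac12f_{0,i}w_i)\big)^2}{\sum_iw_i}.$$
Set $\kappa=(\sum_iX_i)^2/\sum_iw_i$. Then $J(\theta)-\kappa\theta^2$ is a supremum of affine functions. Thus $J$ is strongly convex and $\hat\theta$ is unique.

For an admissible pilot, (a) gives $\max_i|\tilde\theta X_i|\le CrB\sqrt{\log n}=o(1)$. By (b), $\sum_iw_i\le Cn$, and so $\kappa\ge cnm^2$. Consequently,
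$$J(\theta)-J(\theta')\ge cnm^2(\theta-\theta')^2\quad\text{whenever $\theta'$ lies between $\theta$ and $\hat\theta$.}\tag{3}$$

*Step 2: best responses are small.* Let $|\theta|\le\sqrt{H/n}$ and $|\tilde\theta|\le1$. By (b)–(d),
$$V(\theta,f)\le C\sqrt H(|f|+1)+CB^2H-c|f|^2\le C'B^2H-c'|f|^2.\tag{4}$$
Since $V(\theta,0)=0$, the supremum defining $J(\theta)$ is attained at some $f$ with $|f|^2\le C_1B^2H$. Here $C_1$ depends only on $\rho$. This $f$ belongs to $\mathcal F'$, because every critic outside $\mathcal F'$ has $|f|^2\ge nB^2$.

Define $M(y)$ as the maximizer of $V^\circ(y,\cdot)$ over
$$\mathcal N_1=\{f\in\mathcal N:|f|^2\le2C_1B^2H\},$$
breaking ties in a fixed order. This definition does not involve $\mu$.

*Step 3: $M$ is nearly a best response.* Now let $\tilde\theta$ be admissible. For $f\in\mathcal N_1$,
$$V(\theta,f)-V^\circ(\epsilon-\theta\mu,f)=-\theta\langle f,\nu\rangle-\frac14\sum_if_i^2\big[w_i-(\epsilon_i-\theta\mu_i)^2\big].$$
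By (c), $|\langle f,\nu\rangle|\le CBH$, so the first term is $O(\eta)$. By (a), each bracket is $O(rB\log n)$. The second term is therefore $O(rB^3H\log n)=O(\eta)$.

The best response from Step 2 has a neighbor in $\mathcal N_1$, whose payoff differs by $O(B^3n^{-2}\log n)=O(\eta)$. It follows that $\hat f=M(\epsilon-\theta\mu)$ satisfies
$$V(\theta,\hat f)\ge J(\theta)-C\eta,\qquad V^\circ(\epsilon-\theta\mu,\hat f)\ge J(\theta)-C\eta.\tag{5}$$

*Step 4: $M$ reveals the direction of the minimizer.* Suppose that $|\hat\theta-\theta|\ge\omega/\sqrt n$. Put $\sigma=\operatorname{sign}(\hat\theta-\theta)$ and $\theta'=\theta+\sigma\omega/\sqrt n$. By (3) and (5),
$$cm^2\omega^2\le J(\theta)-J(\theta')\le V(\theta,\hat f)-V(\theta',\hat f)+C\eta=\frac{\sigma\omega}{\sqrt n}\langle\hat f,X\rangle+C\eta .$$
We have $|\langle\hat f,\nu\rangle|/\sqrt n\le C\eta$ and $\eta=o(m^2)$. Hence
$$\operatorname{sign}\langle M(\epsilon-\theta\mu),\mu\rangle=\operatorname{sign}\big(\hat\theta(\tilde\theta)-\theta\big).\tag{6}$$
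This holds simultaneously for all admissible $\tilde\theta$ and all $|\theta|\le\sqrt{H/n}$ with $|\hat\theta(\tilde\theta)-\theta|\ge\omega/\sqrt n$.

*Step 5: conclusion.* Let $E_\pm=\{\langle M(\epsilon\pm t\mu),\mu\rangle>0\}$. If some admissible pilot gives $|\hat\theta|\le h/\sqrt n$, then (6) at $\theta=\mp t$ shows that $E_+$ occurs and $E_-$ does not.

Moreover, $E_-$ implies $E_+$ on our event. Indeed, on $E_-$, (6) at $\theta=t$ forces $\hat\theta(0)>h/\sqrt n\ge0$, and then (6) at $\theta=-t$ gives $E_+$. Thus
$$p(h;\mu)\le\mathbb P(E_+\setminus E_-)+o(1)=\mathbb P(E_+)-\mathbb P(E_-)+o(1).\qquad∎$$

### Proof of Lemma 2

We treat both parts together, taking $\Pi=0$ for (ii). Write $\xi=\Pi\xi+W_1$, where $(W_u)$ is a standard Brownian motion in $\ker\Pi$, independent of $\Pi\xi$. Set
$$L_u(x)=\exp\Big(\langle\Pi x,\Pi\xi\rangle-\tfrac12|\Pi x|^2+\langle x^\perp,W_u\rangle-\tfrac u2|x^\perp|^2\Big).$$
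Then $L_1(x)$ and $L_0(x)$ are the likelihood ratios of $\mathcal N(x,I)$ and $\mathcal N(\Pi x,I)$ with respect to $\mathcal N(0,I)$.

For each message $j$, let $s_j(x)=\operatorname{sign}(Q_x(j)-Q_{\Pi x}(j))$, and define the martingale
$$D_u^j=\mathbb E_x\big[s_j(x)(L_u(x)-L_0(x))\big]=\int_0^u\langle\sigma_{u'}^j,dW_{u'}\rangle,\qquad\sigma_u^j=\mathbb E_x\big[s_j(x)L_u(x)\,x^\perp\big].$$
The interchange of integrals is valid because $x$ is bounded. By the definition of $s_j$,
$$2\,\mathbb E\,\mathrm{TV}(Q_x,Q_{\Pi x})=\mathbb E\,D_1^{M(\xi)}\le\mathbb E\max_jD_1^j .$$

Apply Itô's formula to the usual smooth maximum $\beta^{-1}\log\sum_je^{\beta D^j_u}$. Its Hessian is at most $\beta$ times a diagonal matrix whose diagonal is a probability vector. Hence
$$\mathbb E\max_jD_1^j\le\frac{\log N}\beta+\frac\beta2\,\Delta,\qquad\Delta=\int_0^1\mathbb E\max_j|\sigma_u^j|^2\,du .$$
Optimizing over $\beta>0$ gives $\mathbb E\,\mathrm{TV}(Q_x,Q_{\Pi x})\le\sqrt{\Delta\log N/2}$. It remains to bound $\Delta$.

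For (i), Cauchy–Schwarz gives
$$|\sigma_u^j|^2\le\mathbb E_xL_u(x)^2\cdot\|\mathbb E\,x^\perp(x^\perp)^\top\|_{\rm op}.$$
Also $\mathbb EL_u(x)^2\le e^{R^2}$, which proves (i).

For (ii), expanding the square gives
$$|\sigma_u^j|^2\le\mathbb E_{x,x'}\big[L_u(x)L_u(x')\,|\langle x,x'\rangle|\big].$$
The expectation of $L_u(x)L_u(x')$ over $W$ is $e^{u\langle x,x'\rangle}$. Finally, $\int_0^1|y|e^{uy}du=|e^y-1|$. ∎

In the next three proofs we write $h'=h+\omega=t\sqrt n$ and apply Lemma 2 conditionally on the $Z_i$. We also use
$$\mathrm{TV}(Q_x,Q_y)\le2\Phi(|x-y|/2)-1\le|x-y|/2.\tag{7}$$

### Proof of Theorem 1

Let $O$ be a Haar orthogonal matrix and $\mu_O=\mu\circ O$. Both $\mathcal F$ and the law of $Z$ are invariant, so $p(h;\mu_O)=p(h;\mu)$. Averaging (2) gives
$$p(h;\mu)\le\mathbb E_{Z,O}\,\mathrm{TV}(Q_{t\mu_O},Q_{-t\mu_O})+o(1).\tag{8}$$

Let $g=\mu-\mu_{\le\ell}$. Let $\Gamma$ be the $n\times n$ matrix with entries $\mathbb E_O[g(OZ_i)g(OZ_j)]$, and put $\lambda=\|\Gamma\|_{\rm op}/n$. We first show that
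$$\mathbb E\lambda\le2/N_{\ell+1}+2/\sqrt n,\tag{9}$$
where $N_j$ is the dimension of the space of spherical harmonics of degree $j$. These spaces are pairwise inequivalent irreducible representations of the orthogonal group. Their dimensions are nondecreasing in $j$, and $N_{\ell+1}\sim d^{\ell+1}/(\ell+1)!$ [3, Ch. 2].

The matrix $\Gamma$ is the Gram matrix of the functions $\chi_{Z_i}:O\mapsto g(OZ_i)$, each of squared norm $\|g\|^2\le2$. So $\lambda$ is the operator norm of $n^{-1}\sum_i\chi_{Z_i}\otimes\chi_{Z_i}$. The expected Hilbert–Schmidt distance of this average from its mean is at most $2/\sqrt n$.

The mean has the same norm as $\mathbb E_O[g_O\otimes g_O]$, acting on functions on the sphere. Indeed, the two operators are $TT^*$ and $T^*T$ for the integral operator $T$ with kernel $g(Oz)$. The second commutes with the orthogonal group, so by Schur's lemma it is a scalar on the harmonics of each degree $j$. Taking traces, that scalar is zero for $j\le\ell$ and at most $2/N_j$ otherwise. This proves (9).

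Let $\Pi$ project $\mathbb R^n$ onto the sample vectors of polynomials of degree at most $\ell$. Its rank is at most $(d+1)^\ell$. Set
$$x=t\mu_O\,\mathbf 1\{|\mu_O|^2\le4n\}.$$
By Lemma 3(b), replacing $t\mu_O$ by $x$ changes (8) by $o(1)$. We have $|x|\le2h'$. Since $(I-\Pi)\mu_O=(I-\Pi)g_O$, we also have $\|\mathbb E_Ox^\perp(x^\perp)^\top\|_{\rm op}\le h'^2\lambda$.

Lemma 2(i), Jensen's inequality and (9) now give, for either sign,
$$\mathbb E\,\mathrm{TV}(Q_{\pm x},Q_{\pm\Pi x})\le\big(5h'^2e^{4h'^2}H\,\mathbb E\lambda\big)^{1/2}\to0,$$
because $H=o(d^{\ell+1})$ and $H=o(\sqrt n)$.

Next, $\mathbb E_O|\Pi g_O|^2=\operatorname{tr}(\Pi\Gamma)\le(d+1)^\ell n\lambda$. Using $d^{2\ell}=o(n)$, we obtain
$$\mathbb E|\Pi x|\le h'\|\mu_{\le\ell}\|+h'\big((d+1)^\ell\,\mathbb E\lambda\big)^{1/2}=h'\|\mu_{\le\ell}\|+o(1).$$
By (7) and the concavity of $\Phi$ on $[0,\infty)$,
$$\mathbb E\,\mathrm{TV}(Q_{\Pi x},Q_{-\Pi x})\le2\Phi(h'\|\mu_{\le\ell}\|)-1+o(1).$$
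Combine these bounds in (8) by the triangle inequality, and let $\omega\downarrow0$. ∎

### Proof of Theorem 2

*Step 1: the link function.* Put $s=24a$, and let $Z^{(1)}$ be the first coordinate of $Z$. Divide $[-1,1]$ into $s+1$ equal intervals and place a hat function of height one on each. Each hat uses three ReLU units.

Orthogonality to the polynomials of degree below $s$, under the law of $Z^{(1)}$, imposes $s$ linear constraints. So some combination of the hats satisfies them and has largest coefficient equal to one in absolute value. The density of $Z^{(1)}$ is bounded below on $[-1,1]$, uniformly in large $d$. This combination therefore has $L^2$ norm at least $c$. Let $\varphi$ be its rescaling to norm one.

For unit vectors $u,u'$, write $\gamma(u\cdot u')=\mathbb E[\varphi(u\cdot Z)\varphi(u'\cdot Z)]$. The addition theorem and Laplace's integral formula [3, Ch. 2] give
$$\gamma(q)=\sum_{j\ge s}\alpha_jP_j(q),\qquad P_j(q)=\mathbb E\big(q+\mathrm i\sqrt{1-q^2}\,T\big)^j .$$
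Here $\alpha_j\ge0$, $\sum_j\alpha_j=1$, and $T$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base of the power has modulus at most one. Therefore
$$|\gamma(q)|\le\mathbb E(q^2+T^2)^{s/2}\le C(|q|^s+d^{-s/2}).\tag{10}$$

For a uniform unit vector $u\in\mathbb R^d$, the even moments of $\sqrt d\,u_1$ are at most the Gaussian ones. Hence
$$\mathbb E\,e^{du_1^2/4}\le\sqrt2.\tag{11}$$

Put $\zeta=d^{-1/3}$, and call $v$ *incoherent* if $|v_i\cdot v_j|\le\zeta$ for all $i\ne j$. Since $k\le d^{a-1}$, (11) shows that this has probability $1-o(1)$. Write $\psi_v=\mu_v-d^{-a}$, which has mean zero. For incoherent $v$, (10) gives $\|\psi_v\|^2=1+O(kd^{-s/3})$. If $C_a$ is large enough, then $\mu_v$ and $\psi_v$ are bounded by $B$. Thus Assumption 2 holds for incoherent $v$.

*Step 2: an exponential moment.* Take $\omega=1$, $h=c_a\sqrt{kd}$ and $\tau=h'^2$. For $c_a\le1/2$ and large $d$, we have $\tau\le4c_a^2kd\le H$.

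Fix an incoherent $v$. For a unit vector $u$, let $I=\{i:(v_i\cdot u)^2>2\zeta\}$. The Gram matrix of $(v_i)_{i\in I}$ has norm at most $1+|I|\zeta$, so
$$2\zeta|I|\le\sum_{i\in I}(v_i\cdot u)^2\le1+|I|\zeta .$$
Hence $|I|\zeta\le1$, and the middle sum is at most $2$. Since $s\ge4$,
$$\sum_{i=1}^k|v_i\cdot u|^s\le2\max_{i\in I}(v_i\cdot u)^2+k(2\zeta)^{s/2},$$
where an empty maximum is zero. By (10), if $c_a$ is small enough,
$$\frac{2\tau}k\sum_{i=1}^k|\gamma(v_i\cdot u)|\le\frac d8\max_{i\in I}(v_i\cdot u)^2+Ckd^{1-s/6}.$$
For uniform $u$, (11) gives
$$\mathbb E\exp\Big(\frac d8\max_{i\in I}(v_i\cdot u)^2\Big)\le1+\sqrt2\,k\,e^{-d\zeta/4}.$$

Now let $v'_1,\dots,v'_k$ be independent uniform unit vectors, and put
$$R=\mathbb E_Z[\psi_v\psi_{v'}]=\frac1k\sum_{i,j}\gamma(v_i\cdot v'_j).$$
Applying the preceding two bounds to each $u=v'_j$ and multiplying,
$$\mathbb E_{v'}e^{2\tau|R|}\le\exp\big(Ck^2d^{1-s/6}+\sqrt2k^2e^{-d^{2/3}/4}\big)=1+O(d^{-2a-1})=1+o(H^{-2}).\tag{12}$$

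*Step 3: passing to the sample.* Let $S=t^2\langle\psi_v,\psi_{v'}\rangle$. Hoeffding's lemma gives
$$\mathbb E_Ze^{\pm2S}\le\exp(\pm2\tau R+2\tau^2B^4/n).$$
Since $m\le1/H$, Assumption 3 implies $B^{10}H^7=o(n)$. Thus $\tau^2B^4/n=o(H^{-2})$.

Use $(e^y-1)^2\le2(\cosh2y-1)$, Cauchy–Schwarz and (12). Uniformly over incoherent $v$, this gives
$$\mathbb E_{Z,v'}|e^S-1|=o(H^{-1}).$$

Let $x=t\psi_v\mathbf 1\{v\text{ incoherent}\}$. By Lemma 2(ii) and Jensen's inequality, $\mathbb E\,\mathrm{TV}(Q_{\pm x},Q_0)\to0$. Finally, (2) and (7) yield
$$\mathbb E_v\,p(h;\mu_v)\le h'd^{-a}+\mathbb E\,\mathrm{TV}(Q_x,Q_0)+\mathbb E\,\mathrm{TV}(Q_{-x},Q_0)+o(1).$$
The right side tends to zero, since $h'\le\sqrt H\le d^{a/2}$. ∎

### Proof of Theorem 3

Assumptions 1–3 hold with $B$ constant and $H$ a constant multiple of $\log n$. Since $H$ diverges, we first shorten the message.

For $S\subset\{1,\dots,d\}$ with $|S|=s$, let $\chi_S(z)=\prod_{j\in S}z_j$ and $\mu_S=m+\chi_S$. By permutation invariance, $p(h;\mu_S)$ does not depend on $S$. For these first stages, (2) uses $M$ only through
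$$M'(y)=\big(\mathbf 1\{\langle M(y),\mu_S\rangle>0\}\big)_{|S|=s}.$$

We count the values of $M'$. By the Sauer–Shelah lemma, a ReLU unit has at most $(2^d+1)^{d+1}$ activation patterns on the cube. Once the patterns of all $K$ units are fixed, the network lies in a linear space of dimension at most $D=K(d+1)+1$. On that space, the at most $2^d$ linear forms $\langle\cdot,\mu_S\rangle$ have at most $(2^d+1)^D$ positivity patterns, by the same lemma. Hence $M'$ takes at most $e^{CKd^2}$ values, with $C$ absolute, for every $n$.

Let $Q_x$ now denote the law of $M'(x+\xi)$. Take $x=t\chi_S$ with $S$ uniform, and let $x'=t\chi_{S'}$ be an independent copy. Then $|\langle x,x'\rangle|\le h'^2$. By the law of large numbers, $\langle x,x'\rangle\to h'^2\mathbf 1\{S=S'\}$ almost surely. Therefore
$$\mathbb E|e^{\langle x,x'\rangle}-1|\to(e^{h'^2}-1)\Big/\tbinom ds .$$
Combining (2), (7) and Lemma 2(ii) gives
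$$\limsup_{n\to\infty}p(h;\mu)\le h'm+2\sqrt{CKd^2e^{h'^2}\Big/\tbinom ds}.$$
Let $\omega\downarrow0$. ∎

### Proof of Proposition 1

We work on the event of Lemma 3. Let $|\tilde\theta|\le1$ and $\Lambda=1+\tilde\theta^2B^2$. Parts (b) and (c) give
$$\langle\mu,X\rangle\ge n/5,\qquad|\langle\mu,\epsilon\rangle|\le C\sqrt{nH},\qquad\sum_i\mu_i^2w_i\le Cn\Lambda .$$
Play the critic $f=-c_0\theta\mu/\Lambda$, where $c_0$ is a small constant. For $C'\sqrt{H/n}\le|\theta|\le1$ with $C'$ large,
$$J(\theta)\ge\frac{c_0\theta^2}\Lambda\Big(\frac n5-\frac{C\sqrt{nH}}{|\theta|}-Cc_0n\Big)\ge\frac{cn\theta^2}\Lambda.\tag{13}$$

For (i), we have $\Lambda\le2B^2$, and (4) gives $J(0)\le CB^2H$. By (13) and convexity, $|\hat\theta|\le CB^2\sqrt{H/n}\le r$.

For (ii), we have $\Lambda\le2$. By (5) and Lemma 3(e), $J(0)\le12H+C\eta$. The same comparison gives $|\hat\theta|\le C\sqrt{H/n}$.

For (iii), the least-squares inequality and Lemma 3(c) give
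$$|\hat\mu-\mu|^2\le2\langle\hat\mu-\mu,\nu\rangle\le C\sqrt H(|\hat\mu-\mu|+1).$$
So $|\hat\mu-\mu|\le C\sqrt H$. Applying Lemma 3(b) and (c) once more,
$$\langle\hat\mu,\epsilon\rangle=\langle\mu,\epsilon\rangle+O(H),\qquad\langle\hat\mu,X\rangle=|\mu|^2+O(\sqrt{nH}).$$
Here $H=o(\sqrt n)$, and $|\mu|^2/n-\|\mu\|^2\to0$ in probability. Lyapunov's central limit theorem applies to $\langle\mu,\epsilon\rangle/(\sqrt n\|\mu\|)$ because $\mathbb E|\mu(Z)\epsilon|^3\le CB=o(\sqrt n)$. The claim follows from Slutsky's lemma. ∎
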